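# Width Plus One Examples Are Necessary and Sufficient for Learning Deep Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact number of examples needed to learn a deep Fourier Neural Operator (FNO) with tanh, GELU or SiLU activation. Suppose its widest layer has $p$ channels and its pointwise weights satisfy an explicit generic condition. Then $p+1$ examples with Gaussian random inputs almost surely determine it among all FNOs of no greater size. This holds at every depth, in every dimension, and with infinitely many Fourier modes. In contrast, $p$ examples do not suffice, even when they are noiseless and chosen adaptively. For smooth kernels the recovery is stable. From $p+1$ noisy examples on a grid of $N^d$ points, a least-squares estimator computed by convex programs has statistical error $N^{-d+o(1)}$, and this exponent is optimal. We also bound its discretization and truncation errors.

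## 1 Introduction

Operator learning estimates a map between function spaces from input-output pairs. A basic example is the solution operator of the periodic heat equation, which multiplies the $m$-th Fourier coefficient of its input by a number $\lambda_m$. Subedi and Tewari (2024a) took such operators as a model for understanding how operator learning differs from classical learning. With $n$ examples of smoothness $s$, a grid of $N^d$ points and modes up to $K$, they proved an excess risk bound of order $n^{-1/2}+N^{-s}+K^{-2s}$. They asked whether guarantees for multilayer FNOs survive as $K\to\infty$, and whether i.i.d. sampling should give way to active queries.

The heat equation has a feature that rates in $n$ do not capture. One exact pair $(v,w)$ gives every $\lambda_m=\hat w(m)/\hat v(m)$, provided no $\hat v(m)$ vanishes. Thus a single example can determine infinitely many parameters. In a deep FNO the activations couple all frequencies and the hidden layers are not observed, so there is nothing to divide. We show that the phenomenon nevertheless persists at every depth.

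### 1.1 Neural Operators

Fix a depth $L\ge1$ and widths $p_1,\dots,p_L\ge1$. Put $p_0=p_{L+1}=1$ and $p=\max_\ell p_\ell$. A neural operator maps a real function $v$ to $\Psi(v)=z_{L+1}$, where
$$u_0=v,\qquad z_\ell=W_\ell u_{\ell-1}+\mathcal K_\ell u_{\ell-1}+b_\ell,\qquad u_\ell=\sigma(z_\ell).$$
Here $W_\ell\in\mathbb R^{p_\ell\times p_{\ell-1}}$ acts pointwise, $\mathcal K_\ell$ is an integral operator, and $b_\ell$ is a bias function. The network has $p_1+\dots+p_L$ *neurons*. Throughout, $\sigma(z)$ is $\tanh z$, the SiLU $z/(1+e^{-z})$, or the GELU $z\Phi(z)$, where $\Phi$ is the standard normal distribution function.

### 1.2 Fourier Neural Operator (FNO)

In an FNO (Li et al., 2021), the domain is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal K_\ell u=k_\ell*u$. We allow all integrable real matrix kernels $k_\ell$ and all smooth biases $b_\ell$, so there is no frequency cutoff. We write $\theta=(W_\ell,k_\ell,b_\ell)_{\ell\le L+1}$ for the parameters and $\Psi_\theta$ for the operator. A linear lifting can be absorbed into the first layer. Pointwise projection layers are layers with $k_\ell=0$.

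### 1.3 Our Contribution

Let the target be an FNO with generic $W_\ell$, and let the inputs follow the Gaussian laws commonly used to generate training data.

1. **The sample complexity is exactly $p+1$** (Theorems 1 and 4). Random examples attain this number, and no active learner improves on it. For instance, four layers of 32 channels with $d=2$ and $K=12$ have about two million parameters, and 33 examples determine them. The same number suffices when $K=\infty$.

2. **Training error controls worst-case test error** (Theorem 2). For smooth kernels, an error $e$ on these $p+1$ examples implies an error $O(e^{1-\varepsilon})$ on every bounded set of inputs.

3. **Resolution substitutes for sample size** (Theorem 3). With $n=p+1$ fixed and noise of variance $\tau^2$ at each grid point, the squared error of our estimator is
$$O\Big(\big(\tau^2N^{-d}+N^{-2s}+\omega_K^2\big)^{1-\varepsilon}\Big),$$
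where $\omega_K$ decays faster than every power of $K$.

For well-specified targets, these results answer both questions above. The constants in items 2 and 3 depend on the target and on the training inputs. They come from compactness arguments, and we do not estimate them.

### 1.4 Related Works

Statistical guarantees for nonlinear neural operators include those of Kim and Kang (2022), Kovachki, Lanthaler and Mhaskar (2024), Reinhardt, Wang and Zech (2024), and Chandramoorthy, Sanz-Alonso and Waniorek (2026). They treat targets and input laws that we do not, and their bounds decay algebraically in $n$. Our error vanishes with $n$ fixed. Lanthaler, Stuart and Trautner (2024) study the discretization error of the forward pass, a simple form of which appears in Appendix E.

Much faster learning is known for linear operators. One query recovers a circulant matrix (Halikias and Townsend, 2024). Boullé, Halikias and Townsend (2023) obtain exponential rates for elliptic equations, and Subedi and Tewari (2024b) obtain arbitrarily fast rates from active queries. For analytic nonlinear models with $r$ parameters, Sontag (2002) showed that $2r+1$ generic experiments suffice. For an FNO, $r$ is of order $Lp^2K^d$, and it is infinite in our setting.

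Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) identify ordinary tanh networks from their entire input-output map. Grohs and Trödler (2026) study full rank and stable sampling for such networks. We use statements of this type as tools, and Appendix A proves the versions we need without a claim of novelty. Closest to our count, Sarangi et al. (2026, Theorem 9) recover a generic ordinary network from width-plus-one inputs *when all hidden activations are observed*. We show that for an FNO the output alone determines the hidden activations.

Separating a rough function from smoother terms is the idea behind deterministic versions of Norris's lemma (Hairer and Pillai, 2013; Friz and Shekhar, 2013). Interpolation against a priori bounds is a standard route to stability in inverse problems (Stefanov and Uhlmann, 2009). Our proofs use both ideas.

## 2 Preliminaries

### 2.1 Notation

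For $m\in\mathbb Z^d$, let $|m|$ be the maximum norm, $\langle m\rangle=1+|m|$, $\varphi_m(x)=e^{2\pi \mathrm i\, m\cdot x}$ and $\hat u(m)=\int u\varphi_{-m}$. For other vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm. The projection onto modes $|m|>\Lambda$ is $P_{>\Lambda}$. Positive constants $c,C$ may change between lines.

### 2.2 Gaussian Inputs

Fix $\gamma>d/2$ and put $s_0=\gamma-d/2$. Let $\mu$ be the law of a real centered Gaussian field whose covariance has eigenfunctions $\varphi_m$ and eigenvalues $a_m^2$, where
$$c\langle m\rangle^{-\gamma}\le a_m=a_{-m}\le C\langle m\rangle^{-\gamma}.$$
This includes $\mathcal N(0,10^2(I-\nabla^2)^{-\gamma})$, the law in the experiments of Subedi and Tewari (2024a). For $s<s_0$, the stationary field $(I-\nabla^2)^{s/2}v$ has finite variance, so it lies in every $L^q$ with $q<\infty$. By Sobolev embedding, $v$ almost surely lies in the Hölder space $C^s$ for every $s<s_0$.

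### 2.3 Nondegenerate Weights

We call $W$, and with it $\theta$, *nondegenerate* if the following hold for $1\le\ell\le L$.

- **(N1)** No two rows of $W_\ell$ are equal up to sign.
- **(N2)** $W_{\ell+1}PW_\ell\neq0$ for every nonzero diagonal matrix $P$ with entries in $\{0,1\}$.

These conditions define an open set of full measure. They place no restriction on kernels or biases. By (N2), $W_\ell$ has no zero row and $W_{\ell+1}$ has no zero column.

A *relabeling* $g$ consists of permutation matrices $g_1,\dots,g_L$, which may be signed when $\sigma=\tanh$. With $g_0=g_{L+1}=1$, it acts by
$$(W_\ell,k_\ell,b_\ell)\mapsto(g_\ell W_\ell g_{\ell-1}^{-1},\ g_\ell k_\ell g_{\ell-1}^{-1},\ g_\ell b_\ell),$$
and it leaves $\Psi_\theta$ unchanged. If $W$ is nondegenerate and $gW=W$, induction on $\ell$ shows that $g$ is the identity.

## 3 Learning Deep Fourier Neural Operators

Write $u_\ell^v$ for the hidden states on input $v$, and define the *bias fields*
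$$\beta_\ell^v=k_\ell*u_{\ell-1}^v+b_\ell.\tag{1}$$
For bias vectors $\beta=(\beta_\ell)_{\ell\le L+1}$, the *local network* is the following ordinary network in one real variable $t$:
$$U_0=t,\qquad U_\ell=\sigma(W_\ell U_{\ell-1}+\beta_\ell),\qquad H=W_{L+1}U_L+\beta_{L+1}.$$
By construction,
$$u_\ell^v(x)=U_\ell\big(v(x);W,\beta^v(x)\big),\qquad \Psi_\theta(v)(x)=H\big(v(x);W,\beta^v(x)\big).\tag{2}$$
An example thus shows only one value of the local network at each $x$. Our starting point, proved in Appendix B, is that these values determine all the local networks.

**Proposition 1.** *For $\mu$-almost every $v$ the following holds. Let $\theta$ be nondegenerate, and let $\tilde\theta$ be an FNO of any depth with at most as many neurons. If $\Psi_{\tilde\theta}(v)=\Psi_\theta(v)$, then the two have the same depth and widths. After a unique relabeling of $\tilde\theta$, we have $\tilde W=W$, $\tilde\beta^v=\beta^v$ and $\tilde u_\ell^v=u_\ell^v$ for all $\ell$.*

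Once $\beta_\ell^v$ and $u^v_{\ell-1}$ are known, (1) is a Fourier linear regression. At each frequency, each of its rows has at most $p+1$ unknowns.

### 3.1 Problem Setting and Error Types

The inputs $v_1,\dots,v_n$ are independent with law $\mu$. For the quantitative results, fix the architecture, a bound $B$, and a function $\omega:\mathbb Z^d\to[0,\infty)$ that decays faster than every power. Define
$$\Theta=\big\{\theta:\ |W_\ell|\le B,\ \ |\hat k_\ell(m)|\le\omega(m),\ \ |\hat b_\ell(m)|\le\omega(m)\ \text{ for all }\ell,m\big\}.$$
Every FNO with smooth kernels belongs to such a class. The set $\Theta$ is convex, and it is compact for the norm
$$\|\theta\|=\sum_\ell\Big(|W_\ell|+\sum_m\big(|\hat k_\ell(m)|+|\hat b_\ell(m)|\big)\Big).$$
Given the target $\theta$, we measure training error and test error by
$$e(\tilde\theta)=\max_{i\le n}\|\Psi_{\tilde\theta}(v_i)-\Psi_\theta(v_i)\|_2,\qquad \mathcal E(\tilde\theta)=\sup_{v\in L^2}\frac{\|\Psi_{\tilde\theta}(v)-\Psi_\theta(v)\|_2^2}{1+\|v\|_2^2}.$$
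Up to a constant, $\mathcal E$ bounds the mean squared error under every test law with a finite second moment.

On the grid $\mathrm G=\{0,1/N,\dots,(N-1)/N\}^d$, the learner observes $v_i(x)$ and
$$y_i(x)=\Psi_\theta(v_i)(x)+\delta_i(x)+\tau\zeta_i(x).\tag{3}$$
The $\zeta_i(x)$ are independent standard normal variables, independent of the inputs, and they cause the *statistical error*. Observing only the grid causes the *discretization error*. The $\delta_i(x)$ are arbitrary numbers with mean square at most $\delta^2$, which represent model or solver error.

The learner searches the set $\Theta_K\subset\Theta$ of parameters with $\hat k_\ell(m)=0$ and $\hat b_\ell(m)=0$ for $|m|>K$. This causes the *truncation error*, which is governed by $\omega_K=\sum_{|m|>K}\omega(m)$.

### 3.2 A Constrained Least-Squares Estimator

The usual implementation of an FNO by the discrete Fourier transform replaces $k*u$ with $N^{-d}\sum_{x'\in\mathrm G}k(\cdot-x')u(x')$. Let $f(\tilde\theta)\in\mathbb R^{nN^d}$ collect its outputs on the training inputs. Let $\|\cdot\|_N$ be the root mean square norm on $\mathbb R^{nN^d}$.

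The loss $\|f(\tilde\theta)-y\|_N$ is not convex, so we use Gauss–Newton steps. Put $\rho_j=2^{-j}/\log N$. From each point $\theta_0$ of a $\rho_0$-net of $\Theta_K$, compute for $0\le j\le\lceil\log^2N\rceil$
$$\theta_{j+1}\in\arg\min\Big\{\|f(\theta_j)+Df(\theta_j)(\tilde\theta-\theta_j)-y\|_N:\ \tilde\theta\in\Theta_K,\ \|\tilde\theta-\theta_j\|\le\rho_j\Big\}.\tag{4}$$
The estimator $\hat\theta$ is the iterate with the smallest loss over all runs. The net can be chosen with $N^{o(1)}$ points (Appendix E.2). The computation therefore consists of $N^{o(1)}$ convex programs, each with $O(K^d)$ variables.

### 3.3 Error Bounds

Some condition on $W$ is necessary. Fix $b\in\mathbb R$ with $\sigma''(b)\ne0$, and consider the one-neuron FNOs
$$\Psi^\lambda(v)=\int\sigma(k^\lambda*v+b),\qquad k^\lambda(x)=2\sum_{j=1}^{n+1}\lambda_j\cos(2\pi jx_1),\qquad\lambda\in(0,\infty)^{n+1}.$$
They have $W=0$. They are distinct, because $\Psi^\lambda(h\cos2\pi jx_1)=\sigma(b)+\sigma''(b)\lambda_j^2h^2/4+O(h^3)$. Any $n$ inputs define a continuous map from $\lambda$ to $\mathbb R^n$, so some $\lambda\ne\tilde\lambda$ produce the same data. Adding $\Psi^\lambda-\Psi^{\tilde\lambda}$ to a target with $L=1$ shows that the size of competing networks must also be limited.

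**Theorem 1 (Exact Recovery).** *Let $\theta$ be a nondegenerate FNO with integrable kernels, and let $n\ge p+1$. Almost surely, every FNO with at most as many neurons that agrees with $\Psi_\theta$ at $v_1,\dots,v_n$ is a relabeling of $\theta$.*

In particular, an interpolating FNO with the fewest neurons equals the target, so the architecture need not be known.

**Theorem 2 (Stability).** *Let $\theta\in\Theta$ be nondegenerate, $n\ge p+1$ and $0<\varepsilon<1$. Almost surely there is $A<\infty$ such that, for all $\tilde\theta\in\Theta$,*
$$\min_g\|g\tilde\theta-\theta\|\le A\,e(\tilde\theta)^{1-\varepsilon}\qquad\text{and}\qquad\mathcal E(\tilde\theta)\le A\,e(\tilde\theta)^{2(1-\varepsilon)}.$$

**Theorem 3 (Upper Bound).** *Under the assumptions of Theorem 2, let $0<s<s_0$. For almost every $v_1,\dots,v_n$ there is $A<\infty$ such that, for all $K\ge1$, $N>2K$ and $\tau,\delta\in[0,1]$,*
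$$\mathbb E_\zeta\,\mathcal E(\hat\theta)\le A\left(\frac{\tau^2}{N^d}+\frac1{N^{2s}}+\omega_K^2+\delta^2\right)^{1-\varepsilon}.$$
*The same bound holds for a global minimizer of the loss over $\Theta_K$.*

For example, take $\gamma\ge d$, $\delta=0$ and $K=\lfloor(N-1)/2\rfloor$. Then $p+1$ noisy examples give test error at most $N^{-d+o(1)}$.

**Proof Technique for Upper Bound.** The bias fields are smoother than the input. If two networks agree on $v$, then (2) gives an analytic relation $F(v(x),q(x))=0$, where $q$ collects their bias fields. Wherever $\partial_tF\neq0$, the implicit function theorem would make $v$ as smooth as $q$. Hence $\partial_tF$ vanishes along the graph of $v$, and so do all higher derivatives. The local networks therefore agree at every $t$.

A quantitative form of this argument gives a small Hölder exponent, which interpolation improves to $1-\varepsilon$. A small-ball estimate shows that the regressions (1) are polynomially well conditioned at all frequencies at once. Finally, a stability exponent above $1/2$ makes the iteration (4) converge.

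For the lower bound, write $\|\Psi\|_\mu^2=\mathbb E_{v\sim\mu}\|\Psi(v)\|_2^2$.

**Theorem 4 (Lower Bound).** *Let $\theta$ be nondegenerate.*

*(i) For each $r>0$ there is $c>0$ with the following property. Suppose a randomized learner makes at most $p$ adaptive queries $v\in L^2$, sees each output exactly on all of $\mathbb T^d$, and returns an operator $\widehat\Psi$. Then for some target $\tilde\theta$ we have $\|\widehat\Psi-\Psi_{\tilde\theta}\|_\mu\ge c$ with probability at least $1/2$. This target differs from $\theta$ by at most $r$, and only in the zeroth Fourier coefficients of one layer.*

*(ii) For any $n$, every estimator based on (3) with $\delta=0$ has expected squared $\|\cdot\|_\mu$-error at least $\tau^2/(16nN^d)$ on one of two targets: $\theta$, or $\theta$ with $\tau/\sqrt{nN^d}$ added to its output bias.*

## 4 Discussion and Future Work

The channel width marks a sharp transition. With $p$ examples, no resolution makes the error vanish. With $p+1$ examples, the statistical error decays at nearly the parametric rate in the number of grid points. This is consistent with the $1/n$ lower bound of Subedi and Tewari (2024a), whose inputs each contain a single frequency.

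Several questions remain. The constant $A$ may grow very rapidly with depth and width, so our bounds do not say at which resolution the transition becomes visible. We do not treat ReLU, vector-valued inputs, or stability for kernels of finite smoothness. Theorem 3 tolerates misspecification through $\delta$, but it is not an agnostic excess risk bound.

## Appendix A. Local Networks

**Proposition 2.** *Let $W$ be nondegenerate and $\beta$ arbitrary.*

*(i) The functions $1$, $t$ and the entries of $U_1,\dots,U_L$ are linearly independent.*

*(ii) If $(\tilde W,\tilde\beta)$ has at most as many neurons and $H(\cdot;\tilde W,\tilde\beta)=H(\cdot;W,\beta)$, then it is a relabeling of $(W,\beta)$.*

*(iii) The derivative of $H(\cdot;W,\beta)$ in any nonzero parameter direction is a nonzero function of $t$.*

We work in the field of quotients of complex-valued real-analytic functions on $\mathbb R$. We use three classical facts, in which $F\supset\mathbb C$ is a subfield closed under $d/dt$.

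- **Ax (1971).** If analytic $w_1,\dots,w_r$, with $r\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- **Ostrowski** (see Kolchin, 1968). If functions with derivatives in $F$ are algebraically dependent over $F$, then a nontrivial $\mathbb C$-linear combination of them lies in $F$.
- **Picard–Vessiot theory** (van der Put and Singer, 2003, Chapter 1). Suppose $e_j'/e_j\in F$. Each automorphism $g$ of $F(e_1,\dots,e_r)$ that fixes $F$ and commutes with $d/dt$ multiplies $e_j$ by a constant $\chi_j(g)$. An element fixed by all such $g$ lies in $F$.

Define real vector spaces $V_{-1}=\mathbb R$, $V_0=\mathbb R+\mathbb Rt$ and $V_\ell=V_{\ell-1}+\operatorname{span}\sigma(V_{\ell-1})$. Functions in $V_{\ell-1}\setminus V_{\ell-2}$ have *level* $\ell$. Let $Z_\ell$ contain one arbitrarily chosen representative of each pair $\pm z$ of level $\ell$. Since $\sigma(-z)$ equals $-\sigma(z)$ or $\sigma(z)-z$, we have $V_\ell=V_{\ell-1}+\operatorname{span}\sigma(Z_\ell)$.

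**Lemma 1.** *There are fields $\mathbb C(t)=F_0\subset F_1\subset\cdots$ such that $\sigma(z),\sigma'(z)\in F_\ell$ for all $z\in V_{\ell-1}$, and the family $\{1\}\cup\{\sigma(z),\sigma'(z):z\in Z_\ell\}$ is linearly independent over $F_{\ell-1}$.*

*Proof.* Write $\sigma(z)=S(z)$ or $zS(z)$, where $S$ is tanh, the logistic function or $\Phi$. Our fields will satisfy $V_{\ell-1}\subset F_{\ell-1}$. It therefore suffices to prove the lemma with $S,S'$ in place of $\sigma,\sigma'$.

**Tanh and SiLU.** Take $F_\ell=\mathbb C(t,\,e^z:z\in V_{\ell-1})$.

We first claim that if $w_1,\dots,w_r\in\bigcup_\ell V_\ell$ are $\mathbb Q$-independent modulo constants, then $t,e^{w_1},\dots,e^{w_r}$ are algebraically independent. Each $w_i$ is rational in $t$ and the exponentials of finitely many functions of lower level. Collect these functions recursively, and extend the list $(w_i)$ to a $\mathbb Q$-basis of the collection modulo constants. Every member of the extended list is algebraic over the field generated by $t$ and the exponentials of the list. Ax's theorem now gives the claim. In particular, elements of $V_{\ell-1}$ that are $\mathbb Q$-independent modulo $V_{\ell-2}$ have exponentials that are algebraically independent over $F_{\ell-1}$.

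Suppose that $f_0+\sum_j\big(f_jS(z_j)+h_jS'(z_j)\big)=0$, with distinct $z_j\in Z_\ell$ and coefficients in $F_{\ell-1}$. Write $z_j=\alpha_j\cdot w+q_j$, where $w_1,\dots,w_r\in V_{\ell-1}$ are $\mathbb Q$-independent modulo $V_{\ell-2}$, $\alpha_j\in\mathbb Z^r\setminus\{0\}$ and $q_j\in V_{\ell-2}$. The relation is rational in the $e^{w_i}$, so it remains true when $w$ is replaced by a free variable in $\mathbb R^r$.

Restrict that variable to a line through $0$ whose direction has $\mathbb Q$-independent coordinates. For all $t$ outside a countable set, we obtain
$$f_0(t)+\sum_j\Big(f_j(t)S\big(c_jy+q_j(t)\big)+h_j(t)S'\big(c_jy+q_j(t)\big)\Big)=0\qquad(y\in\mathbb R),$$
where $c_j\ne0$ and the pairs $(c_j,q_j(t))$ are distinct up to sign.

The poles of $S$ are simple and lie at the odd multiples of $\mathrm i\kappa$, for some $\kappa>0$. Suppose some $(f_j(t),h_j(t))$ is nonzero, and take such a $j$ with $|c_j|$ maximal. Its term has a pole at $y=-q_j(t)/c_j+\mathrm i\kappa/|c_j|$, and no other term does. This is a contradiction, so all coefficients vanish.

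**GELU.** Put $E_\ell=F_{\ell-1}(\Phi'(z):z\in Z_\ell)$ and $F_\ell=E_\ell(\Phi(z):z\in Z_\ell)$. Both are closed under $d/dt$. We prove two statements by induction, and together they give the lemma. First, $1$ and the $\Phi'(z)$, $z\in Z_\ell$, are linearly independent over $F_{\ell-1}$. Second, the $\Phi(z)$, $z\in Z_\ell$, are algebraically independent over $E_\ell$.

Assume both below level $\ell$, and let $z\in Z_\ell$. We begin with two claims.

(a) If $\tilde z\in Z_\ell\cup\{0\}$ and $\tilde z\ne z$, then $\Phi'(z)/\Phi'(\tilde z)\notin F_{\ell-1}$.

(b) The equation $f'=z'(1+zf)$ has no solution $f\in F_{\ell-1}$.

If $\ell=1$, put $y=t$ and $F_*=\mathbb C$. If $\ell\ge2$, choose $w\in Z_{\ell-1}$ such that $\sigma(w)$ occurs in $z$. Put $y=\Phi(w)$, and let $F_*$ be generated over $E_{\ell-1}$ by the other members of $\Phi(Z_{\ell-1})$. In both cases $F_*$ is closed under $d/dt$ and contains $y'$. Also $y$ is transcendental over $F_*$, $F_{\ell-1}=F_*(y)$, and $z$ is a polynomial of degree one in $y$.

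The ratio in (a) is $e^q$ with $q=(\tilde z-z)(\tilde z+z)/2$. For $\ell=1$, $q$ is a nonconstant polynomial, so $e^q$ is not rational. For $\ell\ge2$, the induction hypothesis places $V_{\ell-1}$ in a polynomial ring whose variables are $t$ and the members of $\Phi(Z_1),\dots,\Phi(Z_{\ell-1})$. Both factors of $q$ are nonzero. At least one has degree one in $y$, with leading coefficient a constant multiple of $w$. The leading coefficient of $q$ in $y$ is thus divisible by $w$, and so it is nonconstant. Hence $q'$ has positive degree in $y$. But $f'/f$ has degree at most zero for every nonzero $f\in F_*(y)$. This proves (a).

For (b), let $P\in F_*[y]$ be monic and irreducible. Its $t$-derivative is nonzero and has lower degree. If $f$ had a pole at $P$, then $f'$ would have a pole of higher order than the right side of the equation. So $f$ is a polynomial in $y$, and $f\ne0$ because $z'\ne0$. The right side then has higher degree than $f'$. This proves (b).

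Now take distinct $z_1,\dots,z_r\in Z_\ell$ and put $e_j=\Phi'(z_j)$. By (a), the characters $1,\chi_1,\dots,\chi_r$ of the abelian automorphism group of $F_{\ell-1}(e_1,\dots,e_r)$ are distinct. Distinct characters are linearly independent. Hence some $\mathbb C$-linear combination $\Pi$ of automorphisms fixes $e_1$ and annihilates $1,e_2,\dots,e_r$. Such maps exist for every index and are $F_{\ell-1}$-linear, which proves the first statement.

If the second statement fails, Ostrowski's theorem gives such a list with $Y=\sum_j c_j\Phi(z_j)\in F_{\ell-1}(e_1,\dots,e_r)$ and $c_1=1$. Both $\Pi Y$ and $\Pi^2Y$ have derivative $z_1'e_1$. Therefore $(g-\chi_1(g))\Pi Y$ is constant for each automorphism $g$, and applying $\Pi$ gives $g\Pi^2Y=\chi_1(g)\Pi^2Y$. Thus $f=\Pi^2Y/e_1$ lies in $F_{\ell-1}$. The identity $(fe_1)'=z_1'e_1$ contradicts (b). ∎

### A.1 Proof of Proposition 2

By Lemma 1, the family $\mathcal B=\{1,t\}\cup\bigcup_\ell\sigma(Z_\ell)$ is linearly independent. The lemma also gives the following fact.

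$(*)$ If $w_1,\dots,w_r$ have level $\ell$ and are distinct up to sign, then $c_0+\sum_j c_j\sigma(w_j)$ has level $\ell+1$ unless $c_1=\dots=c_r=0$.

Write $z_\ell=W_\ell U_{\ell-1}+\beta_\ell$ for the preactivations. For $\ell\le L$, the rows of $W_\ell$ are nonzero and distinct up to sign. By $(*)$ and induction, the entries of $z_\ell$ have level $\ell$ and are distinct up to sign. We choose them as representatives, and (i) follows.

For (ii), let $\mathcal S\subset\mathcal B$ consist of $1$, $t$, and those $\sigma(z)$ for which $z$ or $-z$ is a hidden preactivation of the second network. By induction on its layers, all its preactivations and its output lie in $\operatorname{span}\mathcal S$.

The expansion of $H$ in $\mathcal B$ contains every entry of $U_L$. These entries therefore belong to $\mathcal S$, and the entries of $z_L$ lie in $\operatorname{span}\mathcal S$. Since $W_L$ has no zero column, the same follows for $U_{L-1}$ and $z_{L-1}$, and so on down to the first layer. Thus every hidden preactivation of the first network occurs in the second up to sign. By counting, this correspondence is a bijection. By $(*)$, layer $\ell$ of the second network then has level $\ell$, so the architectures agree.

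After a permutation, $\tilde z_\ell=\Sigma_\ell z_\ell$ for diagonal sign matrices $\Sigma_\ell$, with $\Sigma_{L+1}=1$. For tanh, a relabeling removes these signs. For the other activations, $\tilde U_\ell=U_\ell-P_\ell z_\ell$ with $P_\ell=(I-\Sigma_\ell)/2$. Hence
$$\Sigma_{\ell+1}(W_{\ell+1}U_\ell+\beta_{\ell+1})=\tilde W_{\ell+1}\big(U_\ell-P_\ell W_\ell U_{\ell-1}-P_\ell\beta_\ell\big)+\tilde\beta_{\ell+1}.$$
By (i), $\tilde W_{\ell+1}=\Sigma_{\ell+1}W_{\ell+1}$ and $W_{\ell+1}P_\ell W_\ell=0$. Condition (N2) gives $P_\ell=0$. In all cases we now have $\tilde z_\ell=z_\ell$, and (i) gives $(\tilde W,\tilde\beta)=(W,\beta)$.

For (iii), denote the directional derivative by a dot. The entries of $\dot z_\ell$ lie in $F_{\ell-1}$, and
$$\dot z_{\ell+1}=\dot W_{\ell+1}\sigma(z_\ell)+W_{\ell+1}\operatorname{diag}(\sigma'(z_\ell))\,\dot z_\ell+\dot\beta_{\ell+1}.$$
If $\dot z_{\ell+1}=0$, Lemma 1 gives $\dot W_{\ell+1}=0$ and $\dot\beta_{\ell+1}=0$. It also gives $\dot z_\ell=0$, because $W_{\ell+1}$ has no zero column. Starting from $\dot H=0$, we descend to $\dot W_1t+\dot\beta_1=0$, so the direction is zero. ∎

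## Appendix B. Proof of Proposition 1

Let $X$ be the space of continuous functions $u$ on $\mathbb T^d$ with $\|P_{>\Lambda}u\|_2=O(\Lambda^{-s_0})$. Let $X_0\subset X$ be defined in the same way with $o(\Lambda^{-s_0})$. For vector-valued and complex functions, membership is componentwise. Call $v\in X$ *rough* if it does not agree with any element of $X_0$ on any nonempty open set.

**Lemma 2.** *(i) Both $X$ and $X_0$ are closed under composition with smooth maps $\psi:\mathbb R^j\to\mathbb R$, and hence under products. (ii) If $k\in L^1$ and $u\in X$, then $k*u\in X_0$. (iii) Almost every $v\sim\mu$ is rough.*

*Proof.* (i) Fix an integer $r>s_0$. Let $u_\Lambda$ be the de la Vallée Poussin mean of $u$, which retains the modes $|m|\le\Lambda$, has degree at most $2\Lambda$, and is bounded uniformly in $\Lambda$. Moser's composition inequality states that $\|\psi(w)\|_{H^r}\le C(1+\|w\|_{H^r})$ for uniformly bounded $w$. Therefore
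$$\|P_{>\Lambda}\psi(u)\|_2\le C\|u-u_\Lambda\|_2+C\Lambda^{-r}\big(1+\|u_\Lambda\|_{H^r}\big).$$
For $u\in X$, the first term is $O(\Lambda^{-s_0})$, and summing dyadic blocks gives $\|u_\Lambda\|_{H^r}=O(\Lambda^{r-s_0})$. For $u\in X_0$, both estimates hold with $o$ in place of $O$.

(ii) The convolution is continuous, and $\hat k(m)\to0$ by the Riemann–Lebesgue lemma.

(iii) The variable $\|P_{>\Lambda}v\|_2^2$ has mean $O(\Lambda^{-2s_0})$ and variance $O(\Lambda^{-4s_0-d})$. Chebyshev's inequality and the Borel–Cantelli lemma along dyadic $\Lambda$ give $v\in X$ almost surely.

Fix a smooth real $\chi\ne0$ and put $Y_\Lambda=\|P_{>\Lambda}(\chi v)\|_2^2$. For large $\Lambda$,
$$\mathbb EY_\Lambda\ge\sum_{|m|>2\Lambda}a_m^2\sum_{|j|\le\Lambda}|\hat\chi(j)|^2\ge c\Lambda^{-2s_0}.$$
The squared norm of a centered Gaussian vector satisfies $\mathbb EY_\Lambda^2\le3(\mathbb EY_\Lambda)^2$. By the Paley–Zygmund inequality, $Y_\Lambda\ge\frac12\mathbb EY_\Lambda$ with probability at least $1/12$. By reverse Fatou, $\chi v\notin X_0$ with probability at least $1/12$. This event is unaffected by changing finitely many Fourier coefficients of $v$, so it has probability one.

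Apply this to one cutoff $\chi$ supported in each ball of a countable base. If $v$ agreed with an element of $X_0$ on such a ball, then (i) would give $\chi v\in X_0$. ∎

**Lemma 3.** *Let $v$ be rough, let $q\in X_0$ take values in $\mathbb R^j$, and let $F:\mathbb R\times\mathbb R^j\to\mathbb R$ be real-analytic. If $F(v(x),q(x))=0$ for all $x$, then $F(t,q(x))=0$ for all $t$ and $x$.*

*Proof.* Suppose $\partial_tF(v(x_0),q(x_0))\ne0$. By the implicit function theorem and continuity, $v=\psi(q)$ near $x_0$ for a smooth $\psi$, which we extend to $\mathbb R^j$ with a cutoff. By Lemma 2(i), this contradicts roughness. So $\partial_tF$ satisfies the same hypothesis as $F$. By induction, all derivatives of the analytic function $t\mapsto F(t,q(x))$ vanish at $t=v(x)$. ∎

*Proof of Proposition 1.* Let $v$ be rough. By Lemma 2 and induction on layers, the hidden states of every FNO lie in $X$ and its bias fields lie in $X_0$. Apply Lemma 3 to the difference of the two expressions (2), with $q=(\beta^v,\tilde\beta^v)$. This gives
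$$H(\cdot;\tilde W,\tilde\beta^v(x))=H(\cdot;W,\beta^v(x))\quad\text{for every }x.$$
By Proposition 2(ii), for each $x$ some relabeling maps $(\tilde W,\tilde\beta^v(x))$ to $(W,\beta^v(x))$. Only one relabeling maps $\tilde W$ to $W$, so it depends on neither $x$ nor $v$. The hidden states then agree by (2). ∎

## Appendix C. Technical Lemmas

From now on, $a=\gamma+d+1$.

**Lemma 4.** *Let $\theta$ be nondegenerate and $0\le\ell\le L$. Let $Y_m$ be the square matrix with columns $\big(\widehat{u_\ell^{v_i}}(m),1\big)$, $1\le i\le p_\ell+1$. Almost surely there is $c>0$ such that the smallest singular value of $Y_m$ is at least $c\langle m\rangle^{-a}$ for all $m\in\mathbb Z^d$.*

*Proof.* For a unit vector $\nu\in\mathbb C^{p_\ell}$, define $f_{m,\nu}(v)=\nu^\top\widehat{u_\ell^v}(m)$ on $C(\mathbb T^d)$. This functional and its first two derivatives are bounded on bounded sets, uniformly in $m$ and $\nu$.

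**Step 1: the gradient never vanishes.** Fix a rough $v$. Put $T_j(x)=\partial_tU_j(v(x);W,\beta^v(x))$, and let $D_j$ be multiplication by $\operatorname{diag}\sigma'(z_j(x))$, where $z_j$ is the preactivation of the FNO on input $v$. The derivative of $v\mapsto u_\ell^v$ is
$$D_\ell(W_\ell+\mathcal K_\ell)\cdots D_1(W_1+\mathcal K_1).$$
Group its terms by the first layer in which a convolution is applied. Its value on $h$ becomes
$$T_\ell h+\sum_{j=0}^{\ell-1}A_j\mathcal K_{j+1}(T_jh),\qquad A_j=D_\ell(W_\ell+\mathcal K_\ell)\cdots D_{j+2}(W_{j+2}+\mathcal K_{j+2})D_{j+1}.$$
Taking transposes for the bilinear pairing gives $Df_{m,\nu}(v)h=\int\Gamma_{m,\nu}h$, where
$$\Gamma_{m,\nu}=\sum_{j=0}^\ell q_j^\top T_j,\qquad q_\ell=\nu\varphi_{-m},\qquad q_j=\mathcal K_{j+1}^\top A_j^\top q_\ell\quad(j<\ell).$$
The transpose of a convolution is a convolution, so every $q_j$ lies in $X_0$ by Lemma 2.

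Suppose $\Gamma_{m,\nu}=0$. Lemma 3, applied to real and imaginary parts, shows that $\sum_jq_j(x)^\top U_j(t;W,\beta^v(x))$ is constant in $t$. Since $q_\ell(x)\ne0$, this contradicts Proposition 2(i). Thus $\Gamma_{m,\nu}\ne0$. The same argument gives $\nu^\top T_\ell\ne0$.

**Step 2: uniformity in the frequency.** As $|m|\to\infty$, $q_\ell$ tends weakly to zero in $L^2$. Convolution with an integrable kernel is compact on $L^2$. Hence $\varphi_m\Gamma_{m,\nu}\to\nu^\top T_\ell$ in $L^2$, uniformly in $\nu$. The functions $\varphi_m\Gamma_{m,\nu}$ and $\nu^\top T_\ell$ therefore form a compact subset of $L^2\setminus\{0\}$. So for some integer $Q$, each of them has a Fourier coefficient of modulus at least $1/Q$ at an index $|j|\le Q$.

Let $\Omega_Q$ be the closed set of continuous $v$ with $\|v\|_\infty\le Q$ and the following property. For all $m$ and $\nu$, there are $|j|\le Q$ and
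$$h\in\{\cos2\pi(m-j)\cdot x,\ \sin2\pi(m-j)\cdot x\}$$
such that the real or imaginary part of $Df_{m,\nu}(v)h$ has modulus at least $1/(4Q)$. The sets $\Omega_Q$ increase with $Q$. We have shown that their union contains every rough $v$.

**Step 3: a small-ball estimate.** We claim that, for all $m$, $\nu$, $w\in\mathbb C$ and $\eta>0$,
$$\mathbb P\big(v\in\Omega_Q,\ |f_{m,\nu}(v)+w|\le\eta\big)\le C_Q\langle m\rangle^\gamma\eta.\tag{5}$$
Fix one of the $O_Q(1)$ nonzero choices of $h$, and fix the real or the imaginary part. Write $v=\xi h+v^\perp$, where $\xi$ is Gaussian and independent of $v^\perp$. The density of $\xi$ is at most $C_Q\langle m\rangle^\gamma$.

Given $v^\perp$, the condition $\|v\|_\infty\le Q$ confines $\xi$ to an interval of length at most $2Q$. Let $\psi(\xi)$ be the chosen part of $f_{m,\nu}+w$. Split the interval into $O_Q(1)$ pieces on which $\psi'$ varies by at most $1/(8Q)$. On any piece containing a point with $|\psi'|\ge1/(4Q)$, the set $\{|\psi|\le\eta\}$ has length at most $16Q\eta$. Summing over pieces and choices proves (5).

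**Step 4: conclusion.** Condition on all columns of $Y_m$ except one. Choose a unit vector $(\nu_0,w)$ that annihilates the conditioned columns in the bilinear pairing. The distance from the remaining column to their span is at least $|\nu_0^\top\widehat{u_\ell^v}(m)+w|$, where $v$ is its input.

If $|\nu_0|$ is below a constant $c_Q$, this quantity is at least $1/2$ on $\Omega_Q$. Otherwise we divide by $|\nu_0|$ and apply (5). The smallest singular value is at least $(p+1)^{-1/2}$ times the least of these column distances. Hence
$$\mathbb P\big(v_1,\dots,v_{p_\ell+1}\in\Omega_Q,\ s_{\min}(Y_m)\le\eta\big)\le C_Q\langle m\rangle^\gamma\eta.$$
Consider the event that these inputs all lie in $\Omega_Q$. Letting $\eta\to0$ shows that on it every $Y_m$ is almost surely invertible. Taking $\eta=\langle m\rangle^{-a}$ gives summable probabilities, so on it $s_{\min}(Y_m)>\langle m\rangle^{-a}$ for all but finitely many $m$. Finally, let $Q\to\infty$. ∎

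The next lemma is a quantitative form of Lemma 3. Here the $C^r$ norm is the largest supremum norm of a partial derivative of order at most $r$.

**Lemma 5.** *For almost every $v\sim\mu$ and every $J\in\mathbb N$, there are $r\in\mathbb N$, $\vartheta\in(0,1)$ and $C$ with the following property. Let $I=[-\|v\|_\infty-1,\|v\|_\infty+1]$. Every smooth real $F$ on $I\times\mathbb T^d$ satisfies*
$$\max_{0\le j\le J}\|\partial_t^jF(v(\cdot),\cdot)\|_\infty\le C\,\|F(v(\cdot),\cdot)\|_2^{\vartheta}\,\|F\|_{C^r}^{1-\vartheta}.$$

*Proof.* Fix an integer $R\ge2a$. Let $\nabla_h^R$ be the $R$-th forward difference with step $h$ in the first coordinate. For dyadic $h\le1/2$, the single mode $m=(1/(2h),0,\dots,0)$ gives $\operatorname{Var}\nabla_h^Rv(x)\ge ch^{2\gamma}$. Therefore $\mathbb P(|\nabla_h^Rv(x)|<h^a)\le Ch^{d+1}$. A union bound and the Borel–Cantelli lemma show that, almost surely,
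$$|\nabla_h^Rv(x)|\ge h^a\quad\text{for all sufficiently small dyadic }h\text{ and all }x\in h\mathbb Z^d.\tag{6}$$
Also, $v$ is $\alpha$-Hölder for some $\alpha\in(0,1)$.

Suppose $\|F\|_{C^R}\le1$, and put $\eta=\|F(v(\cdot),\cdot)\|_\infty$ and $\kappa=\|\partial_tF(v(\cdot),\cdot)\|_\infty\le1$. With $b=\max(4,1/\alpha)$, we claim that
$$\eta\ge c\,\kappa^{1+ab}.\tag{7}$$
We may assume $\eta<\kappa^2/32$. Let $\kappa$ be attained at $x_0$, and put $t_0=v(x_0)$. Choose a dyadic $h\in[c_0\kappa^b/2,c_0\kappa^b]$, where $c_0$ is small and independent of $F$. Let $x(y)$, $0\le y\le Rh$, move at unit speed in the first coordinate from a point of $h\mathbb Z^d$ nearest to $x_0$.

For small $c_0$, this segment lies within $\ell^1$-distance $\kappa^2/32$ of $x_0$, and $|v(x(y))-t_0|\le\kappa/4$. It follows that
$$|F(t_0,x(y))|\le\kappa^2/16,\qquad|\partial_tF(t,x(y))|\ge\kappa/2\quad\text{for }|t-t_0|\le\kappa/4.$$
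So $F(\cdot,x(y))$ has a unique zero $\psi(y)$ in this range, and $|v(x(y))-\psi(y)|\le2\eta/\kappa$. Repeated implicit differentiation gives $|\psi^{(R)}|\le C\kappa^{-2R}$. By (6),
$$h^a\le2^{R+1}\eta/\kappa+Ch^R\kappa^{-2R}.$$
We have $h^{R-a}\kappa^{-2R}\le h^{R/2}\kappa^{-2R}\le c_0^{R/2}$. For small $c_0$ the last term above is therefore at most $h^a/2$, and (7) follows.

Now take $r=R+J$ and normalize $\|F\|_{C^r}=1$. The function $w=F(v(\cdot),\cdot)$ has $\alpha$-Hölder norm at most $C$. Considering a ball around the maximum of $|w|$ gives $\|w\|_2^2\ge c\|w\|_\infty^{2+d/\alpha}$. Combine this with (7), applied in turn to $F,\partial_tF,\dots,\partial_t^{J-1}F$. ∎

## Appendix D. Proofs of Exact Recovery and Stability (Theorems 1 and 2)

For two FNOs with the same architecture, subtracting their equations (1) gives
$$(\tilde k_\ell-k_\ell)*u_{\ell-1}^{v}+(\tilde b_\ell-b_\ell)=(\tilde\beta_\ell^{v}-\beta_\ell^{v})-\tilde k_\ell*(\tilde u_{\ell-1}^{v}-u_{\ell-1}^{v}).\tag{8}$$

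*Proof of Theorem 1.* By Proposition 1, a single relabeling makes $\tilde W=W$ and makes the right side of (8) vanish for every $v_i$. Take $m$-th Fourier coefficients. The coefficient matrix of $(\tilde k_\ell-k_\ell,\ \tilde b_\ell-b_\ell)$ then annihilates the matrix $Y_m$ of layer $\ell-1$, which is invertible by Lemma 4. Hence $\tilde k_\ell=k_\ell$ and $\tilde b_\ell=b_\ell$. ∎

*Proof of Theorem 2.* Fix inputs for which Theorem 1 and Lemmas 4 and 5 hold. Since $\sigma$ is Lipschitz, induction on layers gives $\mathcal E(\tilde\theta)\le C\|\tilde\theta-\theta\|^2$ on $\Theta$. So it suffices to prove the first inequality. The same induction shows that $\tilde u^{v_i}$ and $\tilde\beta^{v_i}$ are bounded Lipschitz functions of $\tilde\theta\in\Theta$ in the supremum norm.

The continuous function $e$ on the compact set $\Theta$ vanishes only at relabelings of $\theta$. It is therefore bounded below outside any neighborhood of them. After relabeling, we may assume that $\|\tilde\theta-\theta\|$ is as small as we like. The same then holds for
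$$\Delta=|\tilde W-W|+\max_i\|\tilde\beta^{v_i}-\beta^{v_i}\|_\infty.$$
Put $F_i(t,x)=H(t;\tilde W,\tilde\beta^{v_i}(x))-H(t;W,\beta^{v_i}(x))$. By (2), $\|F_i(v_i(\cdot),\cdot)\|_2\le e(\tilde\theta)$.

**Step 1: a lower bound on $F_i$.** The points $(v_i(x),\beta^{v_i}(x))$ form a compact set. Fix such a point and a unit parameter direction. By Proposition 2(iii) and analyticity, some $t$-derivative of the directional derivative of $H$ is nonzero there. By compactness, derivatives up to one fixed order $J$ suffice, with a uniform lower bound. For small $\Delta$, Taylor's formula gives
$$\Delta\le C\max_i\max_{j\le J}\|\partial_t^jF_i(v_i(\cdot),\cdot)\|_\infty.\tag{9}$$
Let $r$ and $\vartheta$ be given by Lemma 5 for this $J$, chosen to work for all the $v_i$.

**Step 2: interpolation.** Fix $\eta\in(0,1)$. The $m$-th Fourier coefficient of $\tilde\beta^{v_i}-\beta^{v_i}$ is at most $\Delta$, and by (1) it is also at most $C\omega(m)$. It is thus at most $C\Delta^{1-\eta}\omega(m)^\eta$. Summing over $m$ gives $\|\tilde\beta^{v_i}-\beta^{v_i}\|_{C^r}\le C_\eta\Delta^{1-\eta}$. Since $H$ is smooth and both bias fields are bounded in $C^r$, we obtain $\|F_i\|_{C^r}\le C_\eta\Delta^{1-\eta}$.

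By (9) and Lemma 5,
$$\Delta\le C_\eta\,e(\tilde\theta)^\vartheta\Delta^{(1-\eta)(1-\vartheta)}.$$
As $\Delta\le1$, this implies $\Delta\le C_\eta\,e(\tilde\theta)^{\vartheta/(\vartheta+\eta)}$.

**Step 3: kernels and biases.** By (2), $\|\tilde u^{v_i}-u^{v_i}\|_\infty\le C\Delta$. The right side of (8) is therefore $O(\Delta)$ for each $v_i$. By Lemma 4, the $m$-th Fourier coefficients of $\tilde k_\ell-k_\ell$ and $\tilde b_\ell-b_\ell$ are at most $C\langle m\rangle^a\Delta$. They are also at most $2\omega(m)$. Hence
$$\|\tilde\theta-\theta\|\le C\Delta+C\Delta^{1-\eta}\sum_m\langle m\rangle^a\omega(m)^\eta\le C_\eta\,e(\tilde\theta)^{(1-\eta)\vartheta/(\vartheta+\eta)}.$$
The number $\vartheta$ does not depend on $\eta$, so the exponent tends to $1$ as $\eta\to0$. Since $e$ is bounded on $\Theta$, the theorem follows. ∎

## Appendix E. Proof of Upper Bound (Theorem 3)

Increasing $s$ slightly, we may assume it is not an integer. Fix inputs in $C^s$ for which Theorem 2 holds for every $\varepsilon$. Constants below do not depend on $N$, $K$, $\tau$ or $\delta$. We may assume that $N$ is large, because $\mathcal E$ is bounded on $\Theta$ and the claimed bound contains the term $N^{-2s}$.

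A discrete convolution has operator norm at most $\sum_m|\hat k(m)|$ for the maximum norm on the grid. Hence $f$ and its first two derivatives are bounded on $\Theta$, uniformly in $N$.

### E.1 Truncation and discretization errors

Let $\bar\theta\in\Theta_K$ be obtained from $\theta$ by deleting all modes above $K$. Then $\|\bar\theta-\theta\|\le C\omega_K$.

By (2), the hidden states and outputs on the training inputs are bounded in $C^s$, uniformly over $\Theta$. By Jackson's theorem, any $w\in C^s$ is uniformly within $CN^{-s}\|w\|_{C^s}$ of a trigonometric polynomial of degree less than $N/2$. The grid computes the mean and the $L^2$ norm of that polynomial exactly. It therefore computes those of $w$ up to $CN^{-s}\|w\|_{C^s}$.

Apply the statement about means to $x'\mapsto \tilde k_\ell(x-x')\tilde u_{\ell-1}^{v_i}(x')$, and induct on $\ell$. This shows that $f(\tilde\theta)$ is within $CN^{-s}$ of the grid values of $\Psi_{\tilde\theta}(v_i)$. Together with the statement about $L^2$ norms, we obtain
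$$e(\tilde\theta)\le C\big(\|f(\tilde\theta)-f(\bar\theta)\|_N+\omega_K+N^{-s}\big),\tag{10}$$
$$\|y-f(\bar\theta)-\tau\zeta\|_N\le C(\delta+\omega_K+N^{-s}).\tag{11}$$

### E.2 Statistical error

Fix $\eta\in(0,1)$ and let $0<\rho\le1$. Deleting the modes above $C_\eta\rho^{-\eta/(2d)}$ changes an element of $\Theta_K$ by at most $\rho/2$. Rounding the remaining real coordinates toward zero on a sufficiently fine lattice gives a $\rho$-net inside $\Theta_K$ with at most $\exp(C_\eta\rho^{-\eta})$ points. For $\rho=1/\log N$, this number is $N^{o(1)}$, as claimed in Section 3.2.

Let $\mathcal D$ consist of all vectors $f(\theta^1)-f(\theta^2)$ and $Df(\theta^3)(\theta^1-\theta^2)$ with $\theta^1,\theta^2,\theta^3\in\Theta_K$. Suppose $\tau>0$ and put $\rho=\tau^2/N^d$. Both families are Lipschitz images of $\Theta_K^3$, so $\mathcal D$ has a $\rho$-net with at most $\exp(C_\eta\rho^{-\eta})$ points.

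Let $Z$ be the maximum of $|\langle D_0,\zeta\rangle_N|/\|D_0\|_N$ over the nonzero points $D_0$ of this net. Then $Z\le\|\zeta\|_N$, and the Gaussian maximal inequality gives $\mathbb EZ^2\le C_\eta\rho^{-\eta}N^{-d}$. Put $\Xi=\tau Z+(2\tau\rho\|\zeta\|_N)^{1/2}$. Approximating $D$ by a net point gives
$$\tau\langle D,\zeta\rangle_N\le\Xi\|D\|_N+\Xi^2\quad(D\in\mathcal D),\qquad\mathbb E\,\Xi^2\le C_\eta(\tau^2/N^d)^{1-\eta}.\tag{12}$$
If $\tau=0$, take $\Xi=0$.

Set $M=\Xi+\delta+\omega_K+N^{-s}$. Suppose that $w\in\mathbb R^{nN^d}$ and $D\in\mathcal D$ satisfy $\|w+D-y\|_N\le\|w-y\|_N$. Expanding the square gives $\|D\|_N^2\le2\langle D,y-w\rangle_N$. By (11) and (12),
$$\|D\|_N\le C\big(\|w-f(\bar\theta)\|_N+M\big).\tag{13}$$

### E.3 The iteration

Consider a run of (4) that starts within $\rho_0$ of $\bar\theta$. Suppose $\|\theta_j-\bar\theta\|\le\rho_j$. Then $\bar\theta$ is feasible in (4), so (13) applies with
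$$w=f(\theta_j)+Df(\theta_j)(\bar\theta-\theta_j),\qquad D=Df(\theta_j)(\theta_{j+1}-\bar\theta).$$
By Taylor's formula, $w$ and $w+D$ are within $C\rho_j^2$ of $f(\bar\theta)$ and $f(\theta_{j+1})$, respectively. Hence
$$\|f(\theta_{j+1})-f(\bar\theta)\|_N\le C(\rho_j^2+M).\tag{14}$$

Suppose also that $M\le\rho_j^2$. Then $\|\theta_{j+1}-\theta\|\le C\rho_0$. For large $N$, the minimum over relabelings in Theorem 2 is therefore attained at the identity. Applying that theorem with exponent $3/4$, together with (10) and (14), gives
$$\|\theta_{j+1}-\bar\theta\|\le C\rho_j^{3/2}\le\rho_{j+1}$$
for large $N$. The induction thus continues until the first index $j$ with $\rho_j^2<M$. Since $M\ge N^{-s}$, this index is at most $\lceil\log^2N\rceil$ for large $N$. At that index, (14) gives an iterate $\theta^*$ with $\|f(\theta^*)-f(\bar\theta)\|_N\le CM$.

The loss of $\hat\theta$ is at most that of $\theta^*$, and the same holds for a global minimizer. Apply (13) with $w=f(\theta^*)$ and $D=f(\hat\theta)-f(\theta^*)$. Then (10) gives $e(\hat\theta)\le CM$. Theorem 2, Jensen's inequality and (12) yield
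$$\mathbb E_\zeta\,\mathcal E(\hat\theta)\le C_\eta(\mathbb EM^2)^{1-\eta}\le C_\eta\left(\frac{\tau^2}{N^d}+\frac1{N^{2s}}+\omega_K^2+\delta^2\right)^{(1-\eta)^2}.$$
The last step uses that the sum in parentheses is bounded. Choose $\eta$ with $(1-\eta)^2=1-\varepsilon$. ∎

## Appendix F. Proof of Lower Bound (Theorem 4)

(i) Choose $1\le\ell\le L$ with $p_\ell=p$. For $\lambda\in\mathbb R^{p+1}$, define $\theta_\lambda$ by adding the constants $\lambda_1,\dots,\lambda_p$ to the first row of $k_{\ell+1}$, and $\lambda_{p+1}$ to the first entry of $b_{\ell+1}$. The hidden state $u_\ell^v$ does not depend on $\lambda$. The output $\Psi_{\theta_\lambda}(v)$ depends on $\lambda$ only through the number
$$\lambda\cdot\big(\widehat{u_\ell^v}(0),1\big).$$
Each query therefore reveals at most one linear measurement of $\lambda$, and we give the learner that measurement.

Draw $\lambda\sim\mathcal N(0,I_{p+1})$. Condition on the learner's randomness and on its at most $p$ adaptive measurements. By successive conditioning, $\lambda$ is a standard Gaussian on an affine subspace of dimension at least one. Thus every estimate $\hat\lambda$ satisfies $\mathbb P(|\hat\lambda-\lambda|\le\eta)\le\eta$. With $\eta=\frac12\mathbb P(|\lambda|\le r)$, we obtain
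$$\mathbb P\big(|\hat\lambda-\lambda|>\eta\ \big|\ |\lambda|\le r\big)\ge\tfrac12.\tag{15}$$

The map $\lambda\mapsto\Psi_{\theta_\lambda}$ is continuous for $\|\cdot\|_\mu$. It is injective by Theorem 1, because only the identity relabeling fixes $W$. By compactness, there is $c>0$ such that $\|\Psi_{\theta_\lambda}-\Psi_{\theta_{\tilde\lambda}}\|_\mu\ge2c$ whenever $|\lambda|,|\tilde\lambda|\le r$ and $|\lambda-\tilde\lambda|\ge\eta$.

Let $\hat\lambda$ minimize $\|\widehat\Psi-\Psi_{\theta_{\tilde\lambda}}\|_\mu$ over $|\tilde\lambda|\le r$. If $|\lambda|\le r$ and $|\hat\lambda-\lambda|>\eta$, the triangle inequality gives $\|\widehat\Psi-\Psi_{\theta_\lambda}\|_\mu\ge c$. By (15), this has probability at least $1/2$ for some fixed $\lambda$ with $|\lambda|\le r$.

(ii) The two operators are at $\|\cdot\|_\mu$-distance $h=\tau/\sqrt{nN^d}$. Given the inputs, the two data vectors are Gaussian with covariance $\tau^2I$, and their means are at Euclidean distance $\tau$. For $\tau>0$, their total variation distance is $2\Phi(1/2)-1<1/2$. So under one of the two targets, the estimator has error at least $h/2$ with probability at least $1/4$. Its expected squared error is then at least $h^2/16$. ∎
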